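# Cooling Thresholds for Thermal Relaxation on Generic MaxFS Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amaldi, Belotti and Hauser proved that a thermal relaxation method with unit steps solves homogeneous MaxFS instances almost surely under logarithmic cooling. We show that this guarantee does not extend to their two variants with decreasing steps on systems $Ax\ge b$. Suppose that the system is in general position and has a maximal feasible subsystem that is not maximum, and that the temperature decreases deterministically to zero. For almost sure success from every starting point, the critical temperature at iteration $i$ has order $1/\log\log i$ for the thermal perceptron step. It has order $1/\sqrt{\log i}$ when step length and update probability decrease together, and in this case we determine the critical constant of every such system.

## 1 Introduction

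This paper concerns the problem MaxFS:

> For an infeasible system $Ax\ge b$ of $m$ inequalities in $n$ variables, find a point that satisfies the largest possible number of them.

Amaldi, Belotti and Hauser [1] attack large instances by randomized thermal relaxation (RTR), which extends Frean's thermal perceptron [4]. The method draws an inequality at random and moves towards it if it is violated. A violation $v$ is discounted by the factor $e^{-v/t_i}$, where $t_i$ is a decreasing temperature.

Their theorem concerns homogeneous systems $Ax>0$ and unit steps. It states that $t_i\ge c/\log i$, with $c$ large enough for the instance, almost surely yields an optimum in finite time. They remark that similar results can be obtained for other variants, and name one in which the step length and the update probability both decrease. Earlier guarantees without a temperature are due to Gallant [6] and Muselli [11].

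We ask how far this guarantee extends to systems $Ax\ge b$. Unit steps can miss the optimum at all temperatures (Section 4), so we study the two rules of [1] whose steps decrease. Consider any system in general position with a maximal feasible subsystem that is not maximum. Neither rule then succeeds from every starting point under any schedule $c/\log i$.

- For Frean's rule, temperatures $c/\log\log i$ fail for small $c$ and succeed for large $c$. Our two bounds on $c$ coincide on a family of systems in every dimension.
- For the jointly decreasing rule, the critical order is $1/\sqrt{\log i}$, and we identify the exact constant.

We also construct planar systems in which $m-3$ inequalities can be satisfied, but on which both rules, started at the origin and cooled logarithmically, never satisfy more than three, with probability $1-2^{-\Omega(m)}$.

The exact threshold is an analogue of Hajek's theorem for simulated annealing [7]; see Trouvé [12] for nonreversible finite chains. That a small step length can act as a temperature is known from stochastic approximation [10], and we reduce to a finite chain by the method of Freidlin and Wentzell [5]. These results do not apply directly, because here the available directions and their rates jump across every hyperplane of the system. The main additional tool is a shadowing lemma whose dependence on the initial error is uniform in the length of the path. We know of no earlier cooling threshold for either rule on inhomogeneous systems.

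Section 2 describes the methods, Section 3 proves the thresholds, and Section 4 gives the examples.

## 2 Thermal relaxation with decreasing steps

The rows $a_k$ of $A$ have unit length, and inequalities may be repeated. Put
$$v_k(x)=b_k-a_k\cdot x,\qquad \mu(x)=\min\{v_k(x):v_k(x)>0\}.$$
For a set $S$ of indices, let $P_S=\{x:v_k(x)\le0\text{ for all }k\in S\}$. The set $O$ of optimal points is the union of the $P_S$ over the maximum feasible subsystems. We write $B(Y,\rho)$ for the open $\rho$-neighbourhood of a point or set $Y$.

Throughout, the system is infeasible and *generic*: among its distinct inequalities, any $n$ or fewer have linearly independent normals, and no $n+1$ are tight at one point. Every nonempty $P_S$ then has an interior point. A *schedule* is a deterministic nonincreasing sequence of positive numbers $t_i\to0$.

**Algorithm 1.** At iteration $i$, draw $k$ uniformly from $\{1,\dots,m\}$, independently of the past. If $v=v_k(x_i)>0$, set $x_{i+1}=x_i+\eta_ia_k$ with probability $p_i$. In all other cases set $x_{i+1}=x_i$. Retain the best iterate found. The two rules are
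$$\text{(F)}\quad \eta_i=\frac{t_i}{t_0}e^{-v/t_i},\ \ p_i=1;\qquad\qquad \text{(J)}\quad \eta_i=\frac{t_i}{t_0},\ \ p_i=e^{-v/t_i}.$$

Rule (F) is equation (2.2) of [1], and rule (J) is the variant named at the end of its Section 3. A schedule *succeeds* if, for every $x_0$, almost surely some iterate lies in $O$. Otherwise it *fails*.

The *gap* of a maximal feasible subsystem $S$ is
$$g_S=\min_{k\notin S}\ \min_{x\in P_S}v_k(x).\tag{2.1}$$
It is positive, because these linear programs attain their minima. Let $g$ be the largest gap of a maximal feasible subsystem that is not maximum, with $g=0$ if there is none.

Let $N(x)=\{k:0\le v_k(x)\le\mu(x)\}$ index the tight and the least violated inequalities. The set of *rest points* is
$$Z=\{z:0\in\operatorname{conv}\{a_k:k\in N(z)\}\}.$$
By linear programming duality, a minimizer in (2.1) is a rest point.

The set $Z$ is finite. Indeed, for $z\in Z$, Carathéodory's theorem and genericity give $n+1$ indices in $N(z)$ and weights $w_k>0$ with $\sum w_ka_k=0$. Then $\sum w_kv_k(z)=\sum w_kb_k$. Each of these $v_k(z)$ is $0$ or $\mu(z)$, and not all are $0$. So the indices and the pattern of zeros determine $\mu(z)$, and hence $z$. Define
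$$G=\max_{z\in Z}\ \min_{S\text{ maximum}}\ \max_{k\in S}\ \max\{0,v_k(z)\}.$$

A *path* $\Gamma$ is a finite sequence $y_{l+1}=y_l+s_la_{k_l}$ with $s_l>0$ and $v_{k_l}(y_l)>0$. Its *mesh* is $\max s_l$. Its *length* and *action* are
$$\ell(\Gamma)=\sum_l s_l,\qquad I(\Gamma)=\sum_l s_l\,c_{k_l}(y_l),\qquad\text{where }c_k=v_k-\mu.$$
We call $c_k$ the *cost* of using inequality $k$.

Introduce a symbol $*$ with $B(*,\rho)=B(O,\rho)$. For $z\in Z$ and $w\in Z\cup\{*\}$, let
$$V(z,w)=\lim_{\rho\downarrow0}\ \lim_{L\to\infty}\ \lim_{\delta\downarrow0}\ \inf I(\Gamma).\tag{2.2}$$
The infimum is over paths from $B(z,\rho)$ to $B(w,\rho)$ of length at most $L$ and mesh at most $\delta$. Each limit is monotone, and Lemma 7 will show that $V$ is finite.

For $R\subseteq Z\cup\{*\}$ containing $*$, let $W(R)$ be the minimum of $\sum_{z\in Z\setminus R}V(z,f(z))$ over the maps $f:Z\setminus R\to Z\cup\{*\}$ without cycles. These maps are the spanning forests with root set $R$. The *depth* of the system is
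$$D=W(\{*\})-\min_{z\in Z}W(\{*,z\}).\tag{2.3}$$

## 3 Critical cooling rates

At low temperature, both rules drive the iterate to a rest point. To leave the polyhedron of a maximal feasible subsystem, the method must follow a distant inequality against the pull of nearby ones. Under (J), this takes about $1/t$ updates, each of probability $e^{-\Theta(1/t)}$. Under (F), it takes $e^{\Theta(1/t)}$ iterations in which the nearby inequalities are almost never drawn. The two theorems make these estimates precise.

**Theorem 2.** *Apply rule (F) to a generic infeasible system, and let $\Lambda=\limsup_i t_i\log\log i$.*

*i) If $\Lambda<g$, the schedule fails.*

*ii) If $\Lambda>G$, the schedule succeeds.*

**Theorem 3.** *Apply rule (J) to a generic infeasible system, and let $\Lambda=\limsup_i\,(t_i^2/t_0)\log i$.*

*i) If $\Lambda<D$, the schedule fails.*

*ii) If $\Lambda>D$, the schedule succeeds.*

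*iii) The depth satisfies $g^2/4\le D<\infty$.*

We use two constants of the system. By Hoffman's bound [8], there is $H\ge1$ such that the distance from a point to any nonempty polyhedron with normals among the $\pm a_k$ is at most $H$ times its largest violation. By genericity, there is $\sigma\in(0,1]$ such that the convex hull of any nonempty set of rows either has distance at least $\sigma$ from $0$ or contains $B(0,\sigma)$.

Four lemmas are common to both proofs. The first is a form of the perceptron boundedness theorem [2, 3].

**Lemma 4.** *Paths of mesh at most $1$ that start in a bounded set stay in a bounded set.*

*Proof.* We use the homogeneous statement [1, Lemma 4]. If $y_{l+1}=y_l+s_lu_l$, where the $u_l$ come from a fixed finite set of unit vectors, $u_l\cdot y_l\le0$ and $0<s_l\le\bar s$, then $\|y_l\|\le2\max\{\|y_0\|,C\bar s\}$. Here $C$ depends only on the finite set.

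Let $\beta=1+\max|b_k|$. Lift the path to points $(y,q,r)\in\mathbb R^{n+2}$, starting with $q=\beta$ and $r=1/2$. When $q\ge\beta$, perform the next step along $(a_k,-1,0)$. While $q<\beta$, add $(0,1/(2\beta),-2r)$, which raises $q$ and changes the sign of $r$. Each move has negative inner product with the current point, so the homogeneous statement applies. ∎

Fix $x_0$, and let $X$ consist of all points on paths of mesh at most $1$ starting in $\{x_0\}\cup B(Z,1)$. This bounded set contains all iterates. From now on, $C$ denotes constants that depend only on the system and $X$.

**Lemma 5.** *For every $\rho>0$ there are $L_1,\alpha>0$ such that every path in $X\setminus B(Z,\rho)$ of length at least $L_1$ and mesh at most $\alpha$ has action at least $\alpha$.*

*Proof.* Otherwise there are such paths with length tending to infinity and with mesh and action tending to zero. Interpolate them linearly and parametrize them by length. Along a subsequence they converge locally uniformly to a curve $\varphi$ on $[0,\infty)$ that avoids $Z$, and the indicators of using index $k$ converge weak-$*$ to functions $u_k\ge0$. Thus $\sum u_k=1$ and $\dot\varphi=\sum u_ka_k$.

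The function $\mu$ is upper semicontinuous. So if $k\notin N(x)$, then near $x$ inequality $k$ is either satisfied or has cost bounded away from zero. Hence $u(s)$ is supported on $N(\varphi(s))$ for almost every $s$. In particular, $\|\dot\varphi\|\ge\sigma$ almost everywhere.

Let $S$ be the set of inequalities satisfied at $\varphi(s_0)$. If $s$ is close to $s_0$ and $\varphi(s)\notin P_S$, then $N(\varphi(s))\subseteq S$. Every $k\in N(\varphi(s))$ then has $a_k\cdot(\varphi(s)-\pi)\le0$, where $\pi$ is the projection of $\varphi(s)$ on $P_S$. The distance to $P_S$ therefore cannot increase, and $\varphi$ stays in $P_S$ for a short time after $s_0$. Since half-spaces are closed, a satisfied inequality remains satisfied forever.

Consequently the satisfied set is eventually a fixed set $S$, and $\mu(\varphi)$ is Lipschitz from then on. Consider a later point of differentiability. If $v_k=0$, then $v_k(\varphi)$ has a local maximum there, so $a_k\cdot\dot\varphi=0$. If $v_k=\mu$, then $v_k-\mu$ has a local minimum, so $a_k\cdot\dot\varphi=-\dot\mu$. Thus, almost everywhere,
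$$\sigma^2\le\|\dot\varphi\|^2=-\dot\mu\sum_{k\notin S}u_k.$$
This gives $\dot\mu\le-\sigma^2$, contradicting $\mu>0$. ∎

Let $T_j=\{i:j\le1/t_i<j+1\}$. We say that the method runs *at level $j$* if all temperatures from the current iteration on lie in $(1/(j+1),1/j]$. To study an event decided within $T_j$, we may hold the temperature constant after $T_j$ and so assume that the method runs at level $j$.

**Lemma 6.** *Fix $\rho>0$ and $L\ge0$, and let $j$ be large. Start either rule anywhere in $X$ at level $j$. The expected number of iterations until it has travelled length at least $L$ and lies in $B(Z,\rho)$ is at most $e^{Cj}$.*

*Proof.* Under both rules, the conditional mean increments of length and action at temperature $t$ are
$$\frac{t}{mt_0}\sum_{k:\,v_k>0}e^{-v_k/t}\qquad\text{and}\qquad\frac{t}{mt_0}\sum_{k:\,v_k>0}c_ke^{-v_k/t}.$$
The first is at least $e^{-Cj}$. The second is at most $mt$ times the first, because $ce^{-c/t}\le t$.

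By optional stopping, travelling length $L$ takes at most $(L+1)e^{Cj}$ iterations on average. Likewise, the mean action spent in travelling length $L_1$ is at most $m(L_1+1)/j\le\alpha/2$. By Lemma 5, each successive stretch of this length meets $B(Z,\rho)$ with conditional probability at least $1/2$. The claim follows after increasing $C$. ∎

We say that one can *steer* to a goal if the following holds for all sufficiently small $\eta$, uniformly in the starting point. The goal can be reached by choosing violated inequalities one at a time, whatever step lengths in $[\eta/2,\eta]$ are then supplied.

**Lemma 7.** *Let $x\in X$.*

*i) Let $d>0$ and $\operatorname{dist}(x,P_S)\le d$. Consider a path from $x$ that always uses a most violated inequality of $S$. If its mesh $\delta$ is small enough in terms of $d$, its length is at most $Cd$, and all violations it uses are at most $\max_{k\in S}v_k(x)+\sqrt{Cd\delta}$.*

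*ii) Let $z\in Z$ and $L,\beta>0$. One can steer from $x$ along a path of length in $[L,L+1]$ that has action at most $C\|x-z\|+\beta$ and lies in $B(z,\beta)$ from length $C\|x-z\|$ on.*

*Proof.* i) Put $\theta=\min\{1,d\}$. Move the projection of $x$ on $P_S$ a fraction $\theta$ of the way to a fixed interior point of $P_S$. The resulting point $p$ satisfies $\|x-p\|\le C\theta$ and $v_k(p)\le-\theta/C$ for $k\in S$. A step of length $s\le\theta/C$ reduces the squared distance to $p$ by at least $s\theta/C$. This bounds the length.

Write $F=\max_{k\in S}v_k$. Given $l$, let $l'\le l$ be the last index with $F(y_{l'})\le F(x)$. For $l'<i<l$ we have $v_{k_i}(y_i)>F(x)\ge v_{k_i}(y_{l'})$, so $a_{k_i}\cdot(y_i-y_{l'})<0$. Hence $\|y_l-y_{l'}\|^2\le\sum s_i^2\le Cd\delta$. The claim follows because $F$ is $1$-Lipschitz.

ii) At any $y\ne z$, some $k\in N(z)$ satisfies
$$a_k\cdot(y-z)\le-\sigma\|y-z\|.\tag{3.1}$$
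This inequality is violated at $y$. Fix $r>0$ with $2r$ smaller than every nonzero $|v_k(z)|$. While $\|y-z\|>r$, use (3.1). A step $s\le\sigma r$ reduces the distance by at least $s\sigma/2$, so this phase has length and action at most $C\|x-z\|$.

Afterwards, use an inequality that is tight at $z$ whenever one is violated. If none is, $y$ and $z$ violate the same inequalities. In that case use (3.1), or a least violated inequality if $y=z$. Each choice has $a_k\cdot(y-z)\le0$ and cost at most $2\|y-z\|$. Thus $\|y-z\|^2\le r^2+\eta(L+1)\le4r^2$ throughout, and the added action is at most $4r(L+1)$. Take $r$ small. ∎

*Proof. (Theorem 2)* i) Let $S$ be maximal but not maximum, with gap $g$. Choose $h\in(\Lambda,g)$. Take $\delta>0$ so small that $Q=\{x:v_k(x)\le-\delta\text{ for all }k\in S\}$ is nonempty and $r=(H+1)\delta$ satisfies $h<g-2r$. Put $\phi=\operatorname{dist}(\cdot,Q)$, so that $\phi\le H\delta$ on $P_S$.

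Suppose that $\phi(x_i)\le r$. Then $v_k(x_i)\le r$ for $k\in S$, and $v_k(x_i)\ge g-r>0$ for $k\notin S$. In particular $x_i\notin O$. An update of length $s\le\delta$ with an inequality of $S$ reduces $\phi^2$ by at least $s\delta$. For large $i$, it therefore reduces $\phi$ by at least
$$d_i=\frac{\delta}{2r}\,\frac{t_i}{t_0}e^{-r/t_i}.$$
Any other iteration increases $\phi$ by at most $\beta_i=(t_i/t_0)e^{-(g-r)/t_i}$, which is nonincreasing in $i$. With $N_i=\lceil e^{h/t_i}\rceil$, we have
$$N_i\beta_i\le d_i\le\delta\qquad\text{for all large }i.\tag{3.2}$$

Call iteration $i$ a *reset* if $x_i\in P_S$ or if it draws a violated inequality of $S$. Every iteration is a reset with conditional probability at least $1/m$. Since $\Lambda<h$, there is $q>1$ with $N_i\ge(\log i)^q$ for large $i$. Hence $\sum_i(1-1/m)^{N_i}<\infty$. For large $i_0$, with conditional probability at least $1/2$ given the first $i_0$ iterations, every interval $(i,i+N_i]$ with $i\ge i_0$ contains a reset.

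Start in $P_S$. With positive probability the first $i_0$ draws all belong to $S$, so that $x_{i_0}\in P_S$, and the event just described also occurs. We show that $\phi\le r$ then holds forever, by induction from one reset $i$ to the next. If $x_i\in P_S$, then $\phi$ stays at most $H\delta+N_i\beta_i\le r$. Otherwise, by (3.2), the decrease at iteration $i$ covers all increases before the next reset. Thus $O$ is never reached.

ii) Choose $\rho>0$ and $h_1,h_2$ with $G+2\rho<h_1<h_2<\Lambda$. Infinitely many $j$ satisfy $|T_j|\ge\exp(e^{h_2j})$. Otherwise every $i\in T_j$ would be at most $O(1)+j\exp(e^{h_2j})$, giving $\Lambda\le h_2$.

At level $j$, Lemma 6 shows that the method reaches some $B(z,\rho)$ within $2e^{Cj}$ iterations with probability at least $1/2$. Choose a maximum $S$ with $\max_{k\in S}v_k(z)\le G$, and suppose that each following iteration draws a most violated inequality of $S$. By Lemma 7 i), for large $j$ the path has length at most $C$ and steps at least $e^{-(G+2\rho)(j+1)}/(t_0(j+1))$. It therefore enters $P_S$ within $M=\lfloor e^{h_1j}\rfloor$ iterations.

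Each window of $\lceil2e^{Cj}\rceil+M$ iterations in $T_j$ thus reaches $O$ with conditional probability at least $m^{-M}/2$. Along the chosen $j$, the number of disjoint windows times this probability tends to infinity. ∎

Theorem 3 needs matching bounds on transition probabilities. The difficulty is that the paths in (2.2) may become arbitrarily long as $\rho\to0$. We must follow them from a nearby starting point without losing an amount proportional to $\rho L$. The next lemma adapts to inexact steps a displacement inequality for products of projections due to Kirchheim, Kopecká and Müller [9].

**Lemma 8.** *There is $\kappa\in(0,1]$, depending only on $A$, with the following property. Let $\xi_{l+1}=\xi_l+s_lu_l$ for $0\le l<M$, where $u_l\in\{\pm a_k\}$, $0\le s_l\le\delta$ and $u_l\cdot\xi_l\le\delta$. Then*
$$\|\xi_M\|^2\le\|\xi_0\|^2-\kappa\max_l\|\xi_l-\xi_0\|^2+7\delta\sum_l s_l.$$

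*Proof.* Put $Q=\sum s_l(|u_l\cdot\xi_l|+\delta)$. Since $u_l\cdot\xi_l\le2\delta-|u_l\cdot\xi_l|$, expanding squares gives
$$\|\xi_M\|^2\le\|\xi_0\|^2-2Q+7\delta\sum_l s_l.$$
Let $\Delta=\max_l\|\xi_l-\xi_0\|$, which we may assume positive. Among the numbers $\Delta(5H)^{-r}$, $1\le r\le m+1$, choose $\theta$ so that no $|a_k\cdot\xi_0|$ lies in $(\theta,5H\theta]$. Project $\xi_0$ on the subspace orthogonal to the rows with $|a_k\cdot\xi_0|\le\theta$. The projection $p$ satisfies $\|p-\xi_0\|\le H\theta$, and every row has $a_k\cdot p=0$ or $|a_k\cdot p|>4H\theta$.

As long as $\|\xi_l-p\|\le2H\theta$, we have $|u_l\cdot p|\le2|u_l\cdot\xi_l|$. The next step then increases $\|\xi_l-p\|^2$ by at most $6s_l(|u_l\cdot\xi_l|+\delta)$. The sequence leaves this ball, because $\Delta\ge5H\theta$. Hence $6Q\ge3H^2\theta^2$, which proves the claim. ∎

**Lemma 9.** *There is $\rho_0>0$ with the following property. Let $\Gamma$ be a path in $X$ of length $\ell$ and mesh at most $\delta$, and let $\rho+\sqrt\delta\le\rho_0$. From any $x\in X$ within $\rho$ of its start, one can steer to within $C(\rho+\sqrt\delta)$ of its end, with length at most $C(\ell+1)$ and action at most*
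$$I(\Gamma)+C\rho+C(\ell+1)\sqrt\delta.$$

*Proof.* Let $x$ denote the steered point, and move a marker $y$ along $\Gamma$. To process the step from $y_l$ to $y_{l+1}$, with $a=a_{k_l}$, repeat the first applicable operation below until $y=y_{l+1}$.

- *Correct.* If an inequality satisfied at $y_l$ is violated at $x$, update $x$ with it.
- *Skip.* If $a\cdot(x-y_l)>0$, move $y$ to $y_{l+1}$.
- *Copy.* Otherwise $v_{k_l}(x)\ge v_{k_l}(y_l)>0$. Update $x$ along $a$, and advance $y$ by the same amount, but not beyond $y_{l+1}$.

Take $\eta$ at most $\delta$ divided by the number of steps of $\Gamma$. The copies then exceed the corresponding advances of $y$ by at most $\delta$ in total. Put $\xi=x-y$. Since $\|y-y_l\|\le\delta$, every operation changes $\xi$ by a move allowed in Lemma 8. A copy occurs only when $a\cdot\xi\le0$.

*Length.* By genericity there is $r\in(0,1]$ such that, at every point $p$, the distinct inequalities with $|v_k(p)|\le2r$ have independent normals. Some vector $d$ with $\|d\|\le C$ then has $a_k\cdot d=1$ for all of them.

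Consider a subpath of length at most $r$ that starts at $p$ and is entered with $\|\xi\|\le r/2$. While $\|\xi\|\le r$, all corrections use inequalities with $|v_k(p)|\le2r$. Their vector sum is the displacement of $x$ minus the copies, so it is bounded. Multiplying by $d$ bounds their total length by $C$. By Lemma 8, $\|\xi\|^2$ grows by at most $C\delta$. For small $\rho_0$, therefore, $\|\xi\|$ never exceeds $r$, and the subpath is completed.

Fix $L_0$ with $\sigma(L_0-m)-m>\operatorname{diam}X$. Cut $\Gamma$ into pieces with lengths in $[L_0,L_0+1]$ and a final shorter piece. Each piece consists of boundedly many subpaths as above. If it is entered with error $\xi_0$ of norm at most $\min\{r/4,\sigma\}$, all moves in it have total length at most $C$, and $\|\xi\|^2\le\|\xi_0\|^2+C\delta$ throughout.

*Contraction.* In a full piece, consider the rows used for total length at least $1$. If their convex hull missed $0$, the piece would have displacement at least $\sigma(L_0-m)-m$, which is impossible. So one of these rows, say $a$, satisfies $a\cdot\xi_0\ge\sigma\|\xi_0\|$.

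If $\|\xi-\xi_0\|\ge\sigma\|\xi_0\|/2$ at some moment, Lemma 8 bounds the final squared error by $(1-\kappa\sigma^2/4)\|\xi_0\|^2+C\delta$. Otherwise $a\cdot\xi>\sigma\|\xi_0\|/2>0$ throughout, so every step of the piece along $a$ is skipped entirely. The final squared error is then at most $\|\xi_0\|^2-\sigma\|\xi_0\|+C\delta\le C\delta$.

In both cases the final error is at most $q\|\xi_0\|+C\sqrt\delta$, for a constant $q<1$. By induction, throughout piece number $\nu=0,1,\dots$,
$$\|\xi\|\le q^\nu\rho+C\sqrt\delta.\tag{3.3}$$
For small $\rho_0$, this also maintains the smallness assumed on entering each piece.

*Action.* A correction has cost at most $v_k(x)\le\|x-y_l\|\le\|\xi\|+\delta$. At a copy, every inequality violated at $x$ is violated at $y_l$, so $\mu(x)\ge\mu(y_l)-\|x-y_l\|$. A copy thus has cost at most $c_{k_l}(y_l)+2(\|\xi\|+\delta)$. Summing over the pieces with (3.3) gives the bound. ∎

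We now divide a run of rule (J) into *rounds*, depending on parameters $\rho$ and $L$. A round begins in some $B(z,\rho)$, $z\in Z$, with the toss of an independent fair coin. If the coin shows heads and the iterate lies in $O$ at some moment of the round, the round ends at once with *outcome* $*$. Otherwise it ends when it has travelled length at least $L$ and lies in some $B(w,\rho)$, $w\in Z$. Its outcome is then $w$, and the next round begins. The coins serve only the analysis. Put
$$\varepsilon=\frac1{t_0j^2}.$$

**Lemma 10.** *For every $\gamma>0$ there are $\rho,L>0$ such that the following holds for large $j$. Given the past, a round that begins in $B(z,\rho)$ has outcome $w$ with probability*

*i) at least $e^{-(V(z,w)+\gamma)/\varepsilon}$, if the method runs at level $j$;*

*ii) at most $e^{-(V(z,w)-\gamma)/\varepsilon}$, if the temperature at its start is at most $1/j$.*

*Proof.* Given the past and that iteration $i$ is an update, a violated inequality $k$ is used with probability proportional to $e^{-v_k/t_i}$. This probability lies in
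$$\left[\tfrac1m e^{-c_k/t_i},\ e^{-c_k/t_i}\right].\tag{3.4}$$
Write $V=V(z,w)$, and let $\beta>0$ be small in terms of $\gamma$. Choose $\rho$ much smaller than $\beta$ and $\rho_0$, such that the balls around rest points are disjoint and the inner double limit in (2.2) lies in $[V-\beta,V]$. All choices can be made for the finitely many pairs $(z,w)$ at once.

i) For some $L_2$ and every $\delta$, there is a path from $B(z,\rho)$ to $B(w,\rho)$ of mesh at most $\delta$, length at most $L_2$ and action at most $V+\beta$. Fix one with $(L_2+1)\sqrt\delta\le\rho$. By Lemma 9, we can steer from anywhere in $B(z,\rho)$ into $B(w,C\rho)$, with length at most $C(L_2+1)$.

Let $L$ be a sufficiently large multiple of $L_2+1$. If $w=*$, continue into $O$ by Lemma 7 i), arriving before length $L$. If $w\in Z$, use Lemma 7 ii) to be in $B(w,\rho)$ when length $L$ is reached. In either case the total action is at most $V+3\beta$.

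At level $j$ the steps lie in $[\eta/2,\eta]$ with $\eta=1/(t_0j)$, so this strategy uses at most $2(L+1)t_0j$ updates. Whatever the update times, the sum of $c_k/t_i$ over them is at most $t_0(j+1)^2$ times the action. By (3.4), the coin is favourable and the method follows the strategy with probability at least
$$\tfrac12\,m^{-2(L+1)t_0j}\exp\{-t_0(j+1)^2(V+3\beta)\}.$$
This proves i).

ii) After length $L$, an unfinished round avoids $B(Z,\rho)$. By Lemma 5, there is $L'$ such that, for large $j$, a round still unfinished at length $L'$ has action at least $V$. By (2.2), a round with outcome $w$ and length at most $L'+1$ has action at least $V-2\beta$ for large $j$. So in every round with outcome $w$, the action reaches $V-2\beta$ while the length is at most $L'+1$.

Put $t=1/j$. For an update of length $s$, the number $\theta=(1-\beta)s/\varepsilon$ is at most $(1-\beta)/t$. By (3.4) and $e^u-1\le ue^u$, the cost $c$ of this update satisfies
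$$\mathbb E\,e^{\theta c}\le1+\theta\sum_{k:\,v_k>0}c_ke^{-\beta c_k/t}\le1+\theta mt/\beta.$$
Hence $\exp\{(1-\beta)(I-mt\ell/\beta)/\varepsilon\}$ is a supermartingale, where $I$ and $\ell$ are the action and length so far. The maximal inequality bounds the probability of outcome $w$ by
$$\exp\Big\{-\frac{1-\beta}{\varepsilon}\Big(V-2\beta-\frac{m(L'+1)}{\beta j}\Big)\Big\}.$$
This proves ii). ∎

We shall use two facts from [5, Chapter 6, Lemmas 3.3 and 3.4]. First, for a finite Markov chain, the entrance distribution and mean entrance time of an accessible set are ratios of sums, over forests, of products of off-diagonal transition probabilities. Second, let a chain on a general space be partitioned into classes corresponding to the states of the finite chain. If its probabilities of moving from any point to a different class agree with those of the finite chain within a factor $a>1$, then its entrance probabilities and mean entrance times agree within a factor $a^{C}$. Here $C$ depends only on the number of classes.

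*Proof. (Theorem 3)* Define a *reference chain* on $Z\cup\{*\}$, with $*$ absorbing. It moves from $z$ to each $w\ne z$ with probability $e^{-V(z,w)/\varepsilon}/(|Z|+1)$, and otherwise stays at $z$. By Cramer's rule and the matrix-tree theorem, the mean number of visits to $z$, starting at $z$, is
$$\exp\{(W(\{*\})-W(\{*,z\})+o(1))/\varepsilon\}.$$
The largest mean absorption time lies between the maximum and the sum of these numbers. It therefore equals
$$e^{(D+o(1))/\varepsilon}.\tag{3.5}$$
At level $j$, the times and positions at which rounds begin form a Markov chain. Lemma 10 compares it with the reference chain.

i) Choose $\Lambda<h'<h<D$. Then $|T_j|\le e^{h'/\varepsilon}$ for large $j$. Add to the reference chain an absorbing state $\dagger$, entered with probability $e^{-h/\varepsilon}$ per step, taken from the probability of staying. By the forest formulas, the limits
$$u(z)=-\lim_{\varepsilon\to0}\varepsilon\log\mathbb P_z[\,*\text{ is reached before }\dagger\,]$$
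exist. Put $Y=\{z\in Z:u(z)>0\}$.

The set $Y$ is nonempty. Otherwise take $h<h_1<D$. Survival for $e^{h_1/\varepsilon}$ steps has doubly exponentially small probability. From every state, $*$ would thus be reached within that many steps with probability $e^{-o(1)/\varepsilon}$, contradicting (3.5).

Let $u_0=\min_Yu$, and put $u(*)=0$. Since $u$ vanishes outside $Y$, the chain started in $Y$ reaches $(Z\cup\{*\})\setminus Y$ before $\dagger$ with probability at most $e^{-(u_0-o(1))/\varepsilon}$. In particular,
$$V(z,w)\ge u_0\qquad(z\in Y,\ w\notin Y).\tag{3.6}$$

Fix $\gamma$ small in terms of $u_0$. Kill the chain of rounds independently with probability $e^{-h/\varepsilon}$ before each round. By comparison, at level $j$ it leaves $Y$ before being killed with probability at most $e^{-u_0/(2\varepsilon)}$. With probability at least $1/2$, no killing occurs in $|T_j|$ rounds. So without killing, it leaves $Y$ within $|T_j|$ rounds with probability at most $2e^{-u_0/(2\varepsilon)}$.

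Return to the actual schedule, with rounds started in $B(Y,\rho)$. Suppose that the first round with an outcome outside $Y$ begins in $T_j$. Let $M_j=e^{(C+1)j}$, with $C$ from Lemma 6. There are three possibilities.

- The round is completed within $T_j$. By the preceding paragraph, this has probability at most $2e^{-u_0/(2\varepsilon)}$.
- It begins in the last $M_j$ iterations of $T_j$. By (3.6), Lemma 10 ii) and a union bound over starting times, this has probability at most $M_j(|Z|+1)e^{-u_0/(2\varepsilon)}$.
- It lasts for $M_j$ iterations within $T_j$. By repeated use of Lemma 6 and Markov's inequality, this has probability at most $|T_j|\,2^{-\lfloor e^j/3\rfloor}$.

All three bounds are summable in $j$, since $1/\varepsilon=t_0j^2$. Choose $j_0$ so that their total over $j\ge j_0$ is below $1/2$.

Start at a point of $Y$. With positive probability, no update occurs before the temperature is at most $1/j_0$. Condition on this event and begin the rounds then. The probability that some round has outcome $*$ is below $1/2$. At the first visit to $O$, if there is one, the current coin shows heads with probability $1/2$. Hence $O$ is visited with probability less than $1$.

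ii) Choose $D<h<\Lambda$. As in the proof of Theorem 2, infinitely many $j$ satisfy $|T_j|\ge e^{h/\varepsilon}$. By (3.5) and comparison, the mean number of rounds until outcome $*$ at level $j$ is at most $e^{(D+C\gamma)/\varepsilon}$. By Lemma 6, the initial passage to $B(Z,\rho)$ and each round have conditional mean duration at most $e^{Cj}=e^{o(1)/\varepsilon}$. Take $C\gamma<h-D$. By Markov's inequality, the probability of missing $O$ throughout $T_j$ tends to zero along the chosen $j$.

iii) Finiteness follows from Lemma 7. Suppose that $g>0$, and let $S$ be maximal but not maximum, with gap $g$. Write $r(x)=\operatorname{dist}(x,P_S)$. If $r(x)>0$, then
$$\mu(x)\le r(x),\qquad v_k(x)\ge g-r(x)\quad(k\notin S).\tag{3.7}$$
For $0<r(x)<g/2$ this gives $N(x)\subseteq S$. An interior point $p$ of $P_S$ then has $a_k\cdot(p-x)>0$ for all $k\in N(x)$, so $x\notin Z$. Thus every rest point outside $P_S$ has $r\ge g/2$, as does every point of $O$.

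Let $\Phi(r)=\int_0^r\max\{0,g-2s\}\,ds$. By (3.7), a step with $k\notin S$ from a point outside $P_S$ increases $\Phi(r)$ by at most its action. A step of length $s$ with $k\in S$ increases $r^2$ by at most $s^2$. When $r\ge\rho$, it therefore increases $\Phi(r)$ by at most $gs^2/(2\rho)$.

Let $z\in Z\cap P_S$ and $w\notin Z\cap P_S$. Apply these bounds to a path in (2.2), after its last point with $r\le\rho$. For small $\rho$, they give
$$I(\Gamma)\ge\Phi(g/2-\rho)-\Phi(\rho+\delta)-\frac{g\delta L}{2\rho}.$$
Hence $V(z,w)\ge\Phi(g/2)=g^2/4$. The reference chain thus needs mean time at least $e^{g^2/(4\varepsilon)}$ to leave the nonempty set $Z\cap P_S$. By (3.5), $D\ge g^2/4$. ∎

We do not decide the case $\Lambda=D$ of Theorem 3 or the range $g\le\Lambda\le G$ of Theorem 2. Both theorems concern Algorithm 1 itself, without the adaptive temperatures, block updates and local searches used in the experiments of [1]. They do not conflict with the theorem of [1]: in a homogeneous system all the closed cones meet at the origin, so there is no gap to cross.

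## 4 Some examples

**Unit steps.** Take $x\ge1/3$ and $x\le2/3$ twice each, and $x\ge5$ once. Four of these inequalities can be satisfied, but no integer satisfies more than three. Unit steps from an integer starting point therefore fail at all temperatures.

**Sharpness of the gap bounds.** Take a generic infeasible system with $n+1$ distinct inequalities, repeated so that inequality $k_0$ alone has the least multiplicity. The set $\{x:v_k(x)\ge0\text{ for all }k\}$ is a simplex. Let $h_k$ be its altitude over facet $k$.

The subsystem that omits inequality $k$ has gap $h_k$. All rest points lie in the simplex, where $v_k\le h_k$, and the vertex opposite facet $k$ is a rest point with $v_k=h_k$. Hence
$$g=G=\max_{k\ne k_0}h_k,$$
and Theorem 2 gives the exact constant for these systems.

For $n=1$, take $x\le0$ once and $x\ge g$ at least twice. Then $Z=\{0,g/2,g\}$. Moving to the right shows that $V(z,*)\le\int_0^{g/2}(g-2x)\,dx=g^2/4$ for each rest point $z$. Since (2.3) implies $D\le\max_zV(z,*)$, we obtain $D=g^2/4$.

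**Failure with high probability.** Theorems 2 and 3 give failure with positive probability. The next example shows that failure can be almost certain and the output very poor, however high the initial temperature.

**Theorem 11.** *For each integer $K\ge200$ there is a generic infeasible system of $2K+3$ inequalities in $\mathbb R^2$, of which $2K$ can be satisfied together, with the following property. Run rule (F) or (J) from any $x_0$ with $\|x_0\|\le K^2$, using any schedule with $t_i/t_0\le2/\log(i+2)$. With probability at least $1-3\cdot2^{-K/100}$, no iterate satisfies more than three inequalities.*

The condition holds for $t_i=c/\log\max\{i,2\}$ with every $c>0$.

*Proof.* Put $R=K^2$. The three *inner* inequalities are $u\cdot x\ge-R/2$ for $u=(1,0)$ and $u=(-1/2,\pm\sqrt3/2)$. They define a triangle of circumradius $R$. The *outer* inequalities are $K$ copies each of
$$a_\pm\cdot x\ge K^4,\qquad a_\pm=\big(K^{-2},\ \pm\sqrt{1-K^{-4}}\big).$$
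The two outer lines miss the triangle and meet at $(K^6,0)$, which lies on no inner line. So the system is generic and infeasible, and the outer inequalities can be satisfied together. It suffices to show that $\|x_i\|<2R$ for all $i$ with the stated probability.

Let $R<\|x\|<2R$. Let $t$ be the current temperature, put $\bar\eta=t/t_0$, and let $0<\theta\le1/(100KR\bar\eta)$. An update of length $s$ along $a$ changes $\|x\|^2$ by $\Delta=s(2a\cdot x+s)$, with $|\Delta|\le5Rs$. Therefore
$$e^{\theta\Delta}-1\le\theta\Delta+\theta^2\Delta^2\le\theta s\,(2a\cdot x+K/3).$$
Both rules have $p_i\eta_i=\bar\eta e^{-v/t}$, so
$$\mathbb E\,e^{\theta\Delta}-1\le\frac{\theta\bar\eta}{m}\sum_{k:\,v_k>0}e^{-v_k/t}(2a_k\cdot x+K/3).\tag{4.1}$$

Some inner inequality is violated, and every violated inner inequality has $2a_k\cdot x<-R$ and $v_k\le2R$. The inner terms of the sum therefore total at most $-e^{-2R/t}(K^2-K/3)$.

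For the outer terms, put $\zeta_\pm=a_\pm\cdot x$ and $w_\pm=e^{-(K^4-2R-\zeta_\pm)/t}\le1$. Then $|\zeta_\pm|\le2R$, $|\zeta_++\zeta_-|\le4$, and
$$|w_+-w_-|\le\frac{4R}{t}e^{-(K^4-4R)/t}\le\frac{4R}{e(K^4-4R)}\le\frac2{K^2}.$$
Thus $w_+\zeta_++w_-\zeta_-\le8$, and the outer terms total at most $e^{-2R/t}K(16+2K/3)$. The sum in (4.1) is negative. Hence $e^{\theta\|x\|^2}$ is a supermartingale while $x$ remains in the annulus.

Suppose that the norm reaches $2R$, and let $i$ be the last earlier time with $\|x_i\|\le R$. Then $\|x_{i+1}\|\le R+1$. For each fixed $i$, apply the supermartingale from time $i+1$ with $\theta=\log(i+2)/(200KR)$. The probability of such a crossing is at most
$$e^{-\theta(4R^2-(R+1)^2)}\le e^{-2\theta R^2}=(i+2)^{-K/100}.$$
Since $K\ge200$, these bounds sum to at most $3\cdot2^{-K/100}$. ∎

**A step that permits logarithmic cooling.** The slower rates come from the number of updates needed to cross a gap. They disappear if the step is tied to the violation.

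**Proposition 12.** *Use $\eta_i=\min\{1,v+t_i\}$ and $p_i=e^{-v/t_i}$ in Algorithm 1. For every generic infeasible system and starting point, there is $c$ such that $O$ is reached almost surely under every schedule with $\limsup_i t_i\log i>c$.*

*Proof.* Fix a maximum feasible subsystem $S$ and a large level $j$. Put $\delta=1/(j+1)$, and let $\phi$ be the distance to $\{x:v_k(x)\le-\delta\text{ for all }k\in S\}$. On $X\setminus P_S$ we have $\delta<\phi\le C$, and the largest violation $v$ in $S$ satisfies $\phi/H\le v+\delta\le\phi$.

The corresponding step $s$ lies between $\min\{1,v+\delta\}$ and $\frac32(v+\delta)$. It reduces $\phi^2$ by at least $s(v+\delta)/2\ge\phi^2/C$. Consecutive updates of this kind therefore enter $P_S$ within $C\log j$ iterations, and their violations sum to at most $C$. They occur with conditional probability at least $e^{-C_1j}$, for a constant $C_1$.

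Take $c=C_1+1$. Infinitely many $j$ then satisfy $|T_j|\ge e^{cj}$, and the probability that all disjoint windows in such a $T_j$ miss $O$ tends to zero. ∎
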